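# On the asymptotic strength of MIR cuts for random mixed 0-1 packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Goycoolea found that, on MIPLIB instances, mixed integer rounding (MIR) cuts deliver about 95% of the bound improvement available from all knapsack cuts. We study how far this extends to the classical random packing model. The model has a fixed number of binding rows, independent uniform data, and $n$ variables in $[0,1]$, of which $p$ are continuous and the rest binary.

For $p=o(n)$ we determine the MIR closure bound to first order, in probability. Let $L=\ln(n/(p+1))$. The MIR cuts from all aggregations of $k$ rows improve the LP bound by $\kappa kL/(\rho n)$, where $\rho$ is an explicit scale factor and
$$\kappa=\frac{2}{\ln 2\pi-\gamma-1/2}\approx 2.629 .$$
This gives the asymptotic value of the split closure. It also shows that MIR cuts from formulation or tableau rows achieve at most about $8.65/L$ of the gain of knapsack cuts. In contrast, when a constant fraction of the variables is continuous, one Gomory cut closes a share of any nonzero gap that is bounded away from zero in probability.

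## 1 Introduction

Fix an integer $m\ge1$ and a number $\beta\in(0,1/2)$. Let $c\in\mathbb R^n$ and $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ have independent entries, uniform on $[0,1]$, and put $b=\beta n\mathbf 1$. Given a deterministic set $I$ of $n-p$ indices, consider
$$z_{IP}=\max\{cx:\ Ax+s=b,\ 0\le x\le 1,\ s\ge0,\ x_j\in\mathbb Z\ \ \forall j\in I\}. \tag{1}$$
Each multiplier $t\in\mathbb R^m$ defines a mixed integer knapsack set $K_t$, obtained by replacing the $m$ equations with $tAx+ts=tb$. Inequalities valid for $K_t$ are its *knapsack cuts*.

The *MIR cuts* of $K_t$ [16, 17] are formed as follows. Choose $\tilde x_j\in\{x_j,1-x_j\}$ for every $j$, and write the row as $\sum_j\alpha_j\tilde x_j+ts=\alpha_0$. If the fractional part $f=\{\alpha_0\}$ is nonzero, the cut is
$$\sum_{j\in I}\psi_f(\alpha_j)\tilde x_j+\sum_{j\notin I}\chi_f(\alpha_j)\tilde x_j+\sum_{i=1}^m\chi_f(t_i)s_i\ \ge\ 1, \tag{2}$$
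where
$$\psi_f(a)=\min\Big\{\frac{\{a\}}f,\frac{1-\{a\}}{1-f}\Big\},\qquad \chi_f(a)=\max\Big\{\frac af,\frac{-a}{1-f}\Big\}.$$

For $1\le k\le m$, let $\mathcal F_k$ be the set of multipliers that combine at most $k$ formulation rows. Let $\mathcal T_k$ be the set of those that combine at most $k$ rows of the optimal tableau. Each is a union of at most $2^m$ subspaces of dimension $k$, so all scalings are allowed. For such a family $\mathcal K$, write $\mathcal M^{\mathcal K}$ for its MIR cuts and $\mathcal C^{\mathcal K}$ for its knapsack cuts.

When $k=m$, the MIR cuts define the split closure. Indeed, the split closure is determined by the basic relaxations [1], each of which uses at most one bound per variable. For equations in nonnegative variables, the split closure is given by (2) [6, 17].

Fukasawa and Goycoolea [13] introduced the ratio between the gain of $\mathcal M^{\mathcal K}$ and the gain of $\mathcal C^{\mathcal K}$ as a benchmark, called MIR-REL. For formulation and tableau rows they measured an average of 95%, even with heuristic MIR separation. This extended the findings of Dash and Günlük [8] on group cuts. They concluded that a substantial advantage over MIR cuts would have to be sought outside MIPLIB, and they pointed to row aggregation as a source of better bounds. Does their ratio stay bounded below on random instances? What do aggregation and continuous variables change?

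To state the answers, let $a$ be uniform on $[0,1]^m$. Let $y^*=\theta\mathbf 1$, where $\theta>0$ is the unique number with $\mathbb E[a(1-y^*a)^+]=\beta\mathbf 1$, and put $\rho=2\Pr(y^*a\le1)$. If $z^*(\mathcal C)$ is the LP bound after a set of cuts $\mathcal C$ is added, define its *gain* by
$$\Delta(\mathcal C)=\rho n\,(z_{LP}-z^*(\mathcal C)).$$
Let $\Delta_1(\mathcal K)$ be the supremum of the gains of single cuts in $\mathcal M^{\mathcal K}$. Finally, put
$$N=\frac n{p+1},\qquad L=\ln N,\qquad \kappa=\frac2{\ln2\pi-\gamma-1/2},$$
where $\gamma$ is Euler's constant.

Our main result, Theorem 9, states that for $p=o(n)$ and $\mathcal K\in\{\mathcal F_k,\mathcal T_k\}$,
$$\Delta(\mathcal M^{\mathcal K})/L\to\kappa k\qquad\text{and}\qquad\Delta_1(\mathcal K)/L\to k\qquad\text{in probability.}$$
Under the same assumptions, Theorem 11 deduces that MIR-REL is at most $(\kappa\pi^2/3+o(1))k/L$. Theorem 12 shows that, for tableau rows, this decay does not occur when $\liminf p/n>0$. Table 1 collects the gains.

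| Cuts | Rows | Leading term of the gain |
|---|---|---|
| Best single MIR cut | Aggregations of $k$ rows | $kL$ |
| All MIR cuts | Formulation or tableau rows | $\kappa L$ |
| All MIR cuts | Aggregations of $k$ rows | $\kappa kL$ |
| Split closure | All | $\kappa mL$ |
| Chvátal closure, for $p=0$ | All | $\kappa mL$ |
| Knapsack cuts | One formulation or tableau row | at least $3L^2/\pi^2$ |

Table 1: Gains for problem (1), with $m$ fixed and $p=o(n)$.

Earlier probabilistic work on (1), with $p=0$, concerns the integrality gap. For $m=1$ its order is $\ln^2n/n$, by Lueker [15] and Goldberg and Marchetti-Spaccamela [14]. Dyer and Frieze [11] extended the upper bound to fixed $m$, and Borst, Dadush and Mikulincer [5] treated other distributions.

The strength of closures has been studied in other settings. Basu, Cornuéjols and Molinaro [3] analyze the split closure of random two-row models with continuous nonbasic variables. Cornuéjols, Li and Vandenbussche [7] compare individual scaled Gomory cuts. Bodur et al. [4] give worst-case multiplicative comparisons of Chvátal–Gomory and aggregation closures, which do not resolve differences of order $\ln n/n$. Chvátal and split closures of benchmark instances were studied computationally in [2, 9, 12]. We know of no published first-order formula for these closures on (1).

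Section 2 removes the dependence created by solving the LP. Sections 3 and 4 bound the MIR gain from above and from below. Section 5 makes the comparison with knapsack cuts, and Section 6 discusses the scope of the results.

## 2 Reducing to independent columns

We write $|\cdot|$ for Euclidean norm or cardinality, and $\|a\|$ for the distance from $a$ to $\mathbb Z$. Implied constants may depend on $m$, $\beta$ and any other parameter held fixed. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Rewrite the problem around a basis

Let $B$ be a set of $m$ columns, and let $y$ solve $yA_B=c_B$. Put $d_j=c_j-ya_j$ and $g_j=\rho n|d_j|$. Define
$$(\xi_j,v_j)=\begin{cases}(x_j,\ a_j)&\text{if } d_j\le0,\\(1-x_j,\ -a_j)&\text{if } d_j>0,\end{cases}\qquad r=b-\sum_{d_j>0}a_j .$$
The LP constraints become
$$\sum_jv_j\xi_j+s=r,\qquad 0\le\xi\le1,\quad s\ge0. \tag{3}$$
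If $B$ is optimal, then $r\in[0,m]^m$, and $\rho n(z_{LP}-cx)$ equals the *loss*
$$\ell(\xi,s)=\sum_jg_j\xi_j+\rho n\,ys .$$
Thus $\Delta(\mathcal C)$ is the least loss of a point that satisfies (3) and $\mathcal C$. The LP is almost surely nondegenerate, so its optimal basis is unique.

### 2.2 Remove the conditioning

The *core* consists of the columns $j\notin B$ with $|d_j|\le d_0$. The small constant $d_0<1/4$ is chosen in Section 2.3.

In the *free model* with parameters $(B,y)$, three objects are drawn independently:

- the matrix $A_B$, uniform on $[0,1]^{m\times m}$;
- the columns $(a_j,c_j)$ for $j\notin B$, as in (1);
- the vector $r$, uniform on $[0,m]^m$.

**Proposition 1** *Let $\mathcal E$ be an event determined by $B,A_B,y,r$ and the core columns. For every fixed $\omega\ge1$, the probability that the optimal basis of (1) contains a slack or satisfies $\mathcal E$ is at most*
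$$\frac C\omega+C\omega^m\sup_{B,\ |y-y^*|\le\omega/\sqrt n}\Pr\nolimits_{\rm free}(\mathcal E)+o(1),$$
*where $C$ depends only on $m$ and $\beta$.*

**Proof:** We first locate the optimal dual solution, using empirical processes as in [18]. Let $F(y)=\beta\mathbf 1-\mathbb E[a(1-ya)^+]$, so that $F(y^*)=0$. Its Jacobian $\mathbb E[aa^T1_{ya<1}]$ is positive semidefinite, and uniformly positive definite for $|y-y^*|\le1$. Hence, for a constant $c_1>0$,
$$(y-y^*)F(y)\ge c_1|y-y^*|\min\{1,|y-y^*|\}.$$

For a class of sets of bounded VC dimension, the expected maximum deviation of $n$-sample counts from their means is $O(\sqrt n)$ [19, Theorem 8.3.23]. Apply this to intersections of two halfspaces, and write each entry of $a_j$ as an integral of indicators. We obtain
$$\mathbb E\sup_{y\ge0}\Big|b-\sum_ja_j1_{c_j>ya_j}-nF(y)\Big|=O(\sqrt n).$$
At most $m$ variables are basic. So the optimal slack and dual vectors satisfy $\mathbb E|s-nF(y)|=O(\sqrt n)$. Complementary slackness gives $(y-y^*)s\le0$. By Markov's inequality, $|y-y^*|\le\omega/\sqrt n$ except with probability $C/\omega$. In that case $y>0$ for large $n$, so no slack is basic.

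Let $\sigma=\min\{1,1/(8m\theta)\}$ and $Z=\{j:a_j\in[0,\sigma]^m,\ c_j\ge1/2\}$. W.h.p. $|Z|\ge\sigma^mn/4$. For $y$ near $y^*$, every $j\in Z$ has $d_j\ge1/4$, and so lies outside both $B$ and the core.

Now fix $B$. The pair $(A_B,y)$ has density at most $|\det A_B|\le m!$, and the ball allowed for $y$ has volume $O(\omega^mn^{-m/2})$. Condition on $Z$, assumed large, and on all columns outside $Z$. Then $r$ is a constant minus $\sum_{j\in Z}a_j$. Its coordinates are independent sums of $|Z|$ uniform variables, so its density is $O(n^{-m/2})$.

Optimality requires $r\in[0,m]^m$. Thus $B$ contributes at most $O(\omega^mn^{-m})\sup\Pr_{\rm free}(\mathcal E)$. Summing over the at most $n^m$ choices of $B$ proves the claim. ■

Letting $\omega$ grow, we see that an event of this kind which holds w.h.p. in the free model, uniformly for each fixed $\omega$, also holds w.h.p. in (1). **All probability estimates below are made in the free model.** They concern only the data allowed in Proposition 1, and the conclusions about cuts are then deduced deterministically.

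### 2.3 Estimate the core

For $j\notin B$, the density of $d_j$ at $d$ is the volume of
$$Q_d=\{a\in[0,1]^m:0\le ya+d\le1\}.$$
This volume is $\rho/2+O(|d|+n^{-1/2})$. Therefore
$$\Pr(g_j\le g)=\frac gn\big(1+O(g/n+n^{-1/2})\big). \tag{4}$$
Choose $d_0$ so that, for large $n$, the volume is at least $\rho/4$ whenever $|d|\le d_0$.

Condition on $A_B$ and all the $g_j$. The core vectors $v_j$ are then independent. Each is a mixture of the uniform laws on $Q_{-|d_j|}$ and $-Q_{|d_j|}$, weighted by their volumes. In particular, $|\mathbb Ev_j|=O(d_0)$.

**Proposition 2** *Let $v$ be a core vector or $r$, and let $t\ne0$. The density of $\{tv\}$ on $[0,1)$ is $1+O(1/|t|)$, and $|\mathbb Ee^{2\pi i\,tv}|=O(1/|t|)$.*

**Proof:** It suffices to treat a uniform law on a bounded convex body whose volume is bounded below. The density of $tv$ is then $O(1/|t|)$, and it is unimodal by the Brunn–Minkowski inequality. Its total variation is therefore $O(1/|t|)$. Comparing the sum of its integer translates with its integral gives the first claim. Integration by parts gives the second. ■

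Put $t_0=1/(2\sqrt m)$.

**Proposition 3** *There is a constant $c_0>0$ such that the following holds when $d_0$ is small enough. Let $X$ be a set of core columns determined by the $g_j$. With conditional probability $1-O(1/|X|)$:*

- *(i) $\sum_{j\in X}\|tv_j\|\ge c_0|X|$ whenever $t_0\le|t|\le|X|^2$;*
- *(ii) $\sum_{j\in X}|tv_j|\ge c_0|X||t|$ for all $t$;*
- *(iii) every vector of norm at most $c_0|X|/2$ equals $\sum_{j\in X}\lambda_jv_j$ for some $\lambda\in[1,3]^X$.*

**Proof:** By Proposition 2, $\mathbb E\|tv_j\|\ge3c_0$ for $|t|\ge t_0$, with $c_0$ independent of $d_0$. For fixed $t$, Hoeffding's inequality makes the sum in (i) at least $2c_0|X|$, except with probability $e^{-\Omega(|X|)}$. The sum is $\sqrt m|X|$-Lipschitz in $t$. A net of mesh $c_0/\sqrt m$, with $O(|X|^{2m})$ points, now gives (i). Taking $|t|=t_0$ and scaling gives (ii).

The sum in (ii) is the support function of $\{\sum_X\lambda_jv_j:|\lambda_j|\le1\}$. This set therefore contains the ball of radius $c_0|X|$ about the origin. Choose $d_0$ so that $|\mathbb Ev_j|\le c_0/8$. By Chebyshev's inequality, $|\sum_Xv_j|\le c_0|X|/4$ with probability $1-O(1/|X|)$. Translating the set by $2\sum_Xv_j$ gives (iii). ■

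From here through Section 5.1 we assume $p=o(n)$, so that $L\to\infty$. By symmetry, the optimal basis contains a continuous $x_j$ with probability at most $mp/n$. We may therefore assume $B\subseteq I$.

Call the indices in $I\setminus B$ *items*. By (4), w.h.p.
$$g_j\ge N/L\qquad\text{for all } j\notin I. \tag{5}$$
Also, w.h.p. the number of items with $g_j\le g$ is $g+O(L^{0.6})$, uniformly for $g=O(L)$. This follows from (4), Chernoff's bound at integer values of $g$, and monotonicity. Summation by parts then gives, for any monotone function $\Phi$ on an interval $J\subseteq[0,O(L)]$,
$$\sum_{\text{items with }g_j\in J}\Phi(g_j)=\int_J\Phi+O\big(L^{0.6}\max_J|\Phi|\big). \tag{6}$$
Let $R$ be the set of items with $g_j\le L^{0.7}$. Then $|R|=(1+o(1))L^{0.7}$, and w.h.p. the conclusions of Proposition 3 hold for $R$.

### 2.4 Evaluate the constant

If $U$ is uniform on $[0,1]$, then so is $\psi_f(U)$, for every $f$. Strong MIR cuts thus correspond to large deviations of uniform variables, and $\kappa$ comes from their rate function. For $\tau\ge0$ define
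$$\Lambda(\tau)=\ln\mathbb Ee^{-\tau U}=\ln\frac{1-e^{-\tau}}\tau,\qquad \mu(\tau)=-\Lambda'(\tau)=\frac1\tau-\frac1{e^\tau-1}.$$
The function $\mu$ decreases from $1/2$ to $0$. Let $\tau(u)$ be its inverse on $(0,1/2]$, and put $\tau(u)=0$ for $u>1/2$. Set
$$H(u)=-u\,\tau(u)-\Lambda(\tau(u)).$$
The density on $[0,1]$ proportional to $e^{-\tau(u)z}$ has mean $\min\{u,1/2\}$. Its relative entropy with respect to the uniform law is $H(u)$. Moreover, $H'=-\tau$ and
$$0\le H(u)\le\ln(1+\tau(u))\le\ln(1+1/u).$$

**Proposition 4** $\int_0^1H(u)\,du=1/\kappa$.

**Proof:** Integration by parts and Fubini's theorem give
$$\int_0^1H=\int_0^{1/2}u\,\tau(u)\,du=\frac12\int_0^\infty\mu(\tau)^2d\tau .$$
Expand the square and integrate from $\epsilon$. As $\epsilon\to0$, up to $o(1)$,
$$\int_\epsilon^\infty\frac{d\tau}{\tau^2}=\frac1\epsilon,\qquad\int_\epsilon^\infty\frac{d\tau}{(e^\tau-1)^2}=\frac1\epsilon+\ln\epsilon-\frac12,$$
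$$\int_\epsilon^\infty\frac{d\tau}{\tau(e^\tau-1)}=\frac1\epsilon+\frac{\ln\epsilon+\gamma-\ln2\pi}2 .$$
The first two are elementary. The third follows from the Mellin transform $\Gamma(z)\zeta(z)$ of $1/(e^\tau-1)$, whose expansion at $z=0$ is $-1/(2z)+(\gamma-\ln2\pi)/2+O(z)$. Hence $\int_0^\infty\mu^2=\ln2\pi-\gamma-1/2$. ■

## 3 Constructing a point that satisfies every MIR cut

### 3.1 Handle small and large multipliers

Let $\delta=1/\lceil L^{0.1}\rceil$. For $i=1,\dots,1/\delta$ define
$$\phi_i(a)=\min\Big\{\frac{\{a\}}{i\delta},\frac{1-\{a\}}{1+\delta-i\delta}\Big\}.$$
This function is $(1/\delta)$-Lipschitz, and $\phi_i(a)\le\|a\|/\delta$. The variable $(1+\delta)\phi_i(U)$ is uniform on $[0,1]$. Also, $\phi_i\le\psi_f$ when $i=\lceil f/\delta\rceil$.

The next proposition shows that, at a loss of $o(L)$, we may ignore the LP equations, complementation, and all multipliers outside a middle range.

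**Proposition 5** *W.h.p. the following holds for every vector $\xi^0$ supported on items outside $R$ with $0\le\xi^0_j\le\delta/2$ and $\sum_j\xi^0_j=O(1)$. There is a solution $(\xi,s)$ of (3), of loss at most $\sum_jg_j\xi^0_j+O(L^{0.8})$, such that:*

- *(i) it satisfies every MIR cut with $|t|\le L$ or $|t|\ge2NL^2$;*
- *(ii) for every MIR cut, the left-hand side of (2) is at least $\sum_j\xi^0_j\phi_i(tv_j)$, where $i=\lceil f/\delta\rceil$.*

**Proof:** Start from $\xi^0$, and set $s=\mathbf 1/n$. If $p>L^2$, let $X=\{j\notin I:g_j\le NL\}$, and set $\xi_j=1/(NL^2)$ on $X$. This set lies in the core. W.h.p. it has $(1+o(1))L$ elements and satisfies the conclusions of Proposition 3. These choices add $O(1)$ to the loss.

The residual in the equations (3) now has norm $O(1)$. Let $\eta=L^{-0.6}$, so that $\eta|R|\to\infty$. By Proposition 3(iii), the residual can be removed using values $\xi_j\in[\eta,3\eta]$ for $j\in R$. This adds at most $3\eta|R|L^{0.7}=O(L^{0.8})$ to the loss.

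All coordinates of $\xi$ are at most $1/2$, so $\tilde x_j\ge\xi_j$ under every complementation. We also have $\alpha_j=\pm tv_j$, $\psi_f(a)\ge\|a\|$ and $\chi_f(a)\ge|a|$. There are three cases for (i).

*Case $|t|\ge2NL^2$.* If $p\le L^2$, then $|t|\ge n$, and the slacks contribute at least $1$ to (2). Otherwise $X$ contributes at least $c_0|X||t|/(NL^2)\ge1$.

*Case $t_0\le|t|\le L$.* Since $L\le|R|^2$, the set $R$ contributes at least $c_0\eta|R|\ge1$.

*Case $0<|t|<t_0$.* All row coefficients have absolute value at most $\bar a=\sqrt m|t|<1/2$. Replacing $t$ by $-t$ does not change the cut, so assume $\alpha_0>0$. Let $\Sigma^+$ and $-\Sigma^-$ be the sums of the positive and negative terms of the row at our point. Then $\Sigma^+-\Sigma^-=\alpha_0\ge f$. Hence $\Sigma^+\ge f$, and also
$$\Sigma^+\ge\tfrac12(\Sigma^++\Sigma^-)\ge\tfrac12c_0\eta|R||t|\ge2\bar a .$$
A variable with row coefficient $\alpha\in(0,\bar a]$ has cut coefficient at least $\alpha/\max\{f,2\bar a\}$, because $(1-\alpha)/(1-f)\ge1/2\ge\alpha/(2\bar a)$. So the left-hand side of (2) is at least $\Sigma^+/\max\{f,2\bar a\}\ge1$.

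For (ii), take $j$ in the support of $\xi^0$. If $\tilde x_j=\xi_j$, its term is $\xi^0_j\psi_f(tv_j)\ge\xi^0_j\phi_i(tv_j)$. Otherwise its term is at least
$$\|tv_j\|/2\ge\xi^0_j\|tv_j\|/\delta\ge\xi^0_j\phi_i(tv_j).$$
All other terms are nonnegative. ■

### 3.2 Handle the remaining multipliers

**Proposition 6** *Let $\mathcal K\in\{\mathcal F_k,\mathcal T_k\}$ and fix $\varepsilon>0$. W.h.p.,*
$$\Delta(\mathcal M^{\mathcal K})\le(1+\varepsilon)^3\kappa kL\qquad\text{and}\qquad\Delta_1(\mathcal K)\le(1+\varepsilon)^3kL .$$

**Proof:** Take a net of mesh $1/L$ inside $\{t\in\mathcal K:L\le|t|\le2NL^2\}$. There are $e^{(k+o(1))L}$ pairs $(t,i)$ with $t$ in the net. For $\xi^0$ as in Proposition 5, moving $t$ to a nearest net point changes $\sum_j\xi^0_j\phi_i(tv_j)$ by $O(1/(\delta L))=o(1)$.

*The closure.* Let $G=(1+\varepsilon)\kappa kL$ and $u_j=g_j/G$. By Proposition 4, we can fix $u_0>0$ with $(1+\varepsilon)\kappa\int_{u_0}^1H>1$. Let $S$ be the set of items with $u_0\le u_j\le1$. On $S$ define
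$$\tau_j=\tau(u_j),\qquad \Theta=\sum_{j\in S}\tau_ju_j,\qquad \xi^0_j=(1+\varepsilon)\tau_j/\Theta .$$
By (6), $\Theta$ has order $L$. So Proposition 5 applies to $\xi^0$, and $\sum_jg_j\xi^0_j=(1+\varepsilon)G$.

Fix a pair $(t,i)$. The exponential Markov inequality and Proposition 2 give
$$\Pr\Big((1+\delta)\sum_S\tau_j\phi_i(tv_j)\le\Theta\Big)\le e^{\Theta}\prod_S\big(1+O(1/L)\big)e^{\Lambda(\tau_j)}=O\big(e^{-\sum_SH(u_j)}\big).$$
By (6), $\sum_SH(u_j)=G\int_{u_0}^1H+o(L)$, which exceeds $kL$ by $\Omega(L)$. W.h.p., therefore, this event occurs for no pair. Every cut in the middle range then has left-hand side at least $(1+\varepsilon)/(1+\delta)-o(1)\ge1$. So the point of Proposition 5 satisfies all of $\mathcal M^{\mathcal K}$.

*A single cut.* Now let $G=(1+\varepsilon)kL$, and fix $u_0>0$ with $(1+\varepsilon)\int_{u_0}^1\ln(1/u)\,du>1$. Define $u_j$ and $S$ as before, and let $h=\lceil L^{0.2}\rceil$. Call $j\in S$ *useful* for $(t,i)$ if $(1+\delta)\phi_i(tv_j)\ge u_j$. By Proposition 2 and (6), the probability of fewer than $h$ useful items is at most
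$$(|S|/u_0)^h\prod_S\big(1+O(1/L)\big)u_j\le e^{-kL-\Omega(L)} .$$
So w.h.p. every pair has $h$ useful items.

Given a cut in the middle range, choose $h$ useful items for its nearest net point and its index $i$. Put $\xi^0_j=(1+\varepsilon)/(hu_j)$ on them. Proposition 5 gives a point that satisfies this cut and has loss at most $(1+\varepsilon)G+o(L)$. For a cut outside the middle range, take $\xi^0=0$. ■

## 4 Finding strong MIR cuts

We now show that the union bounds of Section 3.2 are tight to first order. Informally, any distribution of fractional parts with total relative entropy below $kL$ is realized by suitable multipliers.

Let $q=\lceil L\rceil$, and divide $[0,1)$ into cells $[(i-1)/q,i/q)$ for $i=1,\dots,q$. For a distribution $\nu$ on the cells, put
$$D(\nu)=\sum_i\nu(i)\ln(q\nu(i)),\qquad \bar\nu=\sum_i\nu(i)\,i/q .$$

**Proposition 7** *Fix $\varepsilon\in(0,1)$. Let $V$ be a $k$-dimensional subspace determined by $A_B$. Let $S$ be a set of $O(L)$ core items outside $R$, with distributions $\nu_j$ on the cells, all determined by the $g_j$. Suppose $\sum_SD(\nu_j)\le(k-\varepsilon)L$. Then w.h.p. there is a probability measure on multipliers $t\in V$ such that:*

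- *(i) almost every $t$ has $|t|=O(N/L^4)$ and $\|tv_j\|\le2L^{-2}$ for all $j\in B\cup R$;*
- *(ii) almost every $t$ has $1-2/q\le\{tr\}<1-1/q$, and $\{tv_j\}$ lies in a cell of positive $\nu_j$-measure for all $j\in S$;*
- *(iii) for each $j\in S$, the average of $\{tv_j\}$ is at most $\bar\nu_j+O(\ln^2L/L)$.*

*If $V$ is a coordinate subspace, the multipliers can be taken nonnegative.*

**Proof:** Condition also on the vectors $v_j$ with $j\in R$.

*Step 1: candidate multipliers.* Let $M=\lceil L^2\rceil^{|B\cup R|}=e^{o(L)}$ and $T=N/(ML^4)$. Classify multipliers by the cube of side $1/\lceil L^2\rceil$ that contains $(\{tv_j\})_{j\in B\cup R}$. There are $M$ classes.

Some class occupies at least a $1/M$ share of the ball of radius $T/2$ in $V$. Subtracting one of its elements gives a set $\Omega_0$ of $k$-dimensional volume at least $e^{(k-o(1))L}$. On this set, $|t|\le T$ and $\|tv_j\|\le L^{-2}$ for $j\in B\cup R$.

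Take $w\in V$ of norm $2\sqrt k$. For a coordinate subspace, take twice the indicator vector of its coordinates. Two of the vectors $0,Tw,\dots,MTw$ lie in the same class. Their difference, taken as a positive multiple of $w$, is a vector $t^0$ with $\|t^0v_j\|\le L^{-2}$ for $j\in B\cup R$.

Let $\Omega=t^0+\Omega_0$. Its elements satisfy (i), have norm at least $T\ge L$, and are nonnegative in the coordinate case.

*Step 2: weights.* Treat $r$ as an extra vector $v_0$, with $\nu_0$ concentrated on cell $q-1$. Let $z(t)$ list the cells containing $\{tv_j\}$ for $j\in S\cup\{0\}$. Let $\nu$ be the product of the $\nu_j$, and define
$$W(z)=\prod_jq\nu_j(z_j),\qquad Y=\{z:W(z)\le e^{(k-\varepsilon/2)L}\}.$$
Under $\nu$, the mean of $\ln W$ is at most $(k-\varepsilon)L+\ln q$. Its variance is $O(L\ln^2L)$, because $\sum_i\nu_j(i)\ln^2\nu_j(i)=O(\ln^2q)$. Hence $\nu(Y)=1-O(\ln^2L/L)$.

For a function $\Phi$ of $z$ with values in $[0,1]$, put
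$$F(t)=(W1_Y\Phi)(z(t)),\qquad Z_\Phi=\frac1{\operatorname{vol}\Omega}\int_\Omega F(t)\,dt,\qquad m_\Phi=\mathbb E_\nu[1_Y\Phi].$$
If $z(t)$ were uniformly distributed, $F(t)$ would have mean $m_\Phi\le1$.

*Step 3: the second moment.* Call $(t,t')\in\Omega^2$ *good* if $|ht+h't'|\ge L^{20}$ for every nonzero integer pair with $|h|,|h'|\le L^{10}$. For each such pair, failure confines one of $t,t'$ to a ball of radius at most $L^{20}$, once the other is fixed. So the share of bad pairs is at most $e^{-(k-o(1))L}$.

We use the Erdős–Turán–Koksma inequality [10, Theorem 1.21], which passes from finite point sets to measures by approximation. For a probability measure $\pi$ on the two-dimensional torus and an integer $J\ge1$, the measure of a box differs from its area by
$$O\Big(\frac1J+\sum_{0<\max(|h|,|h'|)\le J}\frac{|\hat\pi(h,h')|}{\max(1,|h|)\max(1,|h'|)}\Big).$$
Apply this to $(\{tv_j\},\{t'v_j\})$ for a good pair, with $J=\lfloor L^{10}\rfloor$. By Proposition 2, the error is $O(L^{-10})$. Each pair of cells therefore has probability $q^{-2}(1+O(L^{-8}))$.

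Multiplying over the $O(L)$ independent vectors, the law of $(z(t),z(t'))$ is uniform up to a factor $1+O(L^{-7})$. Thus, for a good pair,
$$\mathbb E\big[(F(t)-m_\Phi)(F(t')-m_\Phi)\big]=O(L^{-7}).$$
For a bad pair, this expectation is at most $e^{(k-\varepsilon/2)L}\,\mathbb EF(t)+1$. Since $|t|\ge L$, Proposition 2 gives $\mathbb EF(t)=O(1)$. Averaging over all pairs yields $\mathbb E(Z_\Phi-m_\Phi)^2=O(L^{-7})$.

*Step 4: the measure.* By Chebyshev's inequality, w.h.p. $|Z_\Phi-m_\Phi|\le1/L$ for $\Phi=1$ and for all the functions $\Phi=z_j/q$, $j\in S$. Then $Z_1\ge1-O(\ln^2L/L)$ and $Z_{z_j/q}\le\bar\nu_j+1/L$. The measure on $\Omega$ with density proportional to $(W1_Y)(z(t))$ has all the stated properties. ■

**Proposition 8** *Let $\mathcal K\in\{\mathcal F_k,\mathcal T_k\}$ and fix $\varepsilon\in(0,1)$. W.h.p.,*
$$\Delta(\mathcal M^{\mathcal K})\ge(1-\varepsilon)^2\kappa kL\qquad\text{and}\qquad\Delta_1(\mathcal K)\ge(1-\varepsilon)^2kL .$$
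*If $p=0$, then w.h.p. the Chvátal closure has gain at least $(1-\varepsilon)^2\kappa mL$.*

**Proof:** Let $V$ be one of the subspaces forming $\mathcal K$.

*The closure.* Let $G=(1-\varepsilon)\kappa kL$ and $u_j=g_j/G$. Let $S$ be the set of items with $L^{0.7}<g_j\le G$. For $j\in S$, let $\nu_j$ be the cell distribution of the density proportional to $e^{-\tau(u_j)z}$. Then $\bar\nu_j\le u_j+1/q$, and Jensen's inequality gives $D(\nu_j)\le H(u_j)$. By (6) and Proposition 4,
$$\sum_SD(\nu_j)\le G/\kappa+o(L)\le(k-\varepsilon/2)L .$$

Apply Proposition 7. For each resulting multiplier, take the cut (2) with $\tilde x=\xi$, so that $f=\{tr\}$. Average these cuts. Their terms are bounded as follows.

- For $j\in S$, we have $\psi_f(tv_j)\le\{tv_j\}/f$. Since $u_j=\Omega(L^{-0.3})$, the average coefficient is at most $(1+o(1))g_j/G$.
- An item with $g_j>G$ has coefficient at most $1\le g_j/G$.
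- For $j\in B\cup R$, the coefficient is at most $q\|tv_j\|=O(1/L)$. These terms total $o(1)$, because $\xi\le1$.
- Continuous variables and slacks have coefficients $O(q|t|)=O(N/L^3)$. By (5) and $n\ge N$, this is at most their loss coefficient divided by $G$.

Every point of the closure therefore satisfies
$$(1+o(1))\,\ell(\xi,s)/G+o(1)\ge1 . \tag{7}$$

*A single cut.* Take $G=(1-\varepsilon)kL$, with $u_j$ and $S$ defined accordingly. Let $\nu_j$ be uniform on the first $\lceil qu_j\rceil$ cells. Then
$$\sum_SD(\nu_j)\le\sum_S\ln(1/u_j)\le G+o(L).$$
Any one multiplier satisfying (i) and (ii) of Proposition 7 has $\{tv_j\}\le u_j+1/q$ on $S$. Its cut alone implies (7).

*The Chvátal closure.* Let $p=0$ and $V=\mathbb R^m$, and take the multipliers of the first part to be nonnegative. Then $\sum_jtv_j\xi_j\le tr$ is valid for the LP. Round the coefficients in $B\cup R$ to the nearest integer, and round the others down. The inequality remains valid if its right-hand side is increased by $2|B\cup R|L^{-2}$, which is less than $1-f$.

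Using $\lfloor tr\rfloor$ as right-hand side thus gives a Chvátal–Gomory cut. Subtracting it from the aggregated equation yields
$$\sum_{j\notin B\cup R}\{tv_j\}\xi_j+ts\ge1-o(1).$$
Averaging again gives (7). ■

The split closure is contained in the Chvátal closure. Since $\varepsilon$ is arbitrary, Propositions 1, 6 and 8 give the main result.

**Theorem 9** *Consider (1) with $m$ and $\beta\in(0,1/2)$ fixed and $p=o(n)$. For $1\le k\le m$ and $\mathcal K\in\{\mathcal F_k,\mathcal T_k\}$,*
$$\frac{\Delta(\mathcal M^{\mathcal K})}{L}\to\frac{2k}{\ln2\pi-\gamma-1/2}\qquad\text{and}\qquad\frac{\Delta_1(\mathcal K)}L\to k$$
*in probability. In particular, the gain of the split closure, divided by $L$, tends to $\kappa m$ in probability. If $p=0$, the same holds for the Chvátal closure.*

## 5 Comparing MIR cuts with knapsack cuts

### 5.1 Few continuous variables

We need a lower bound on the knapsack benchmark. It comes from counting solutions of small reduced cost, a technique that goes back to [14] and [11].

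**Proposition 10** *Fix $\varepsilon\in(0,1)$. W.h.p., the knapsack cuts of any one formulation or tableau row have gain at least $G=(1-\varepsilon)^2\,3L^2/\pi^2$.*

**Proof:** Let $t$ be the multiplier of the row, scaled to unit length. The loss is linear, so it suffices to show that every point of $K_t$ has loss greater than $G$.

At a point of loss at most $G$, (5) shows that the continuous variables $\xi_j$ and the slacks sum to $O(L^3/N)$. Hence there is a set $X\subseteq I$ with
$$\sum_Xg_j\le G\qquad\text{and}\qquad\Big|tr-\sum_Xtv_j\Big|=O(L^3/N). \tag{8}$$

Let $\lambda=\pi/\sqrt{12G}$. The number of sets satisfying the first condition is at most
$$2^me^{\lambda G}\prod_{\text{items with }g_j\le G}(1+e^{-\lambda g_j}).$$
By (4), the logarithm of the product has mean at most $(1+o(1))\pi^2/(12\lambda)$ and variance $O(L)$. So w.h.p. the number of sets is at most
$$\exp\big((1+o(1))\pi\sqrt{G/3}\big)=N^{1-\varepsilon+o(1)}.$$
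The variable $tr$ has bounded density given the columns. Each set thus meets the second condition of (8) with probability $O(L^3/N)$. A union bound over the sets and the $2m$ rows completes the proof. ■

Dividing the gain in Theorem 9 by this lower bound gives the following.

**Theorem 11** *Under the assumptions of Theorem 9, for every fixed $\varepsilon>0$, w.h.p.*
$$\frac{\Delta(\mathcal M^{\mathcal K})}{\Delta(\mathcal C^{\mathcal K})}\le\Big(\frac{\kappa\pi^2}3+\varepsilon\Big)\frac k{\ln(n/(p+1))},\qquad\text{where }\frac{\kappa\pi^2}3\approx8.65 .$$
*The bound remains true if the denominator uses the knapsack cuts of only one formulation or tableau row.*

### 5.2 Many continuous variables

We now drop the assumption $p=o(n)$. Propositions 1–3 and estimate (4) did not use it.

**Theorem 12** *Consider (1) with $m$ and $\beta\in(0,1/2)$ fixed and $\liminf p/n>0$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. Either $z_{LP}=z_{IP}$, or one Gomory mixed integer cut from the optimal tableau closes at least a fraction $\delta_0$ of $z_{LP}-z_{IP}$.*

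**Proof:** For a large constant $E$, consider these conditions in the free model:

1. Every row $t$ of $A_B^{-1}$ has $|t|\le E$ and $\|tr\|\ge1/E$.
2. Every nonbasic column has $g_j\ge1/E$.
3. The set $X$ of nonbasic continuous variables with $g_j\le E$ has size between $\sqrt E$ and $2E$, and satisfies Proposition 3(iii).

Their failure probability, for large $n$, can be made arbitrarily small by increasing $E$. For the first condition, $A_B$ is almost surely nonsingular with a law independent of $n$, and Proposition 2 applies with $|t|\ge1/\sqrt m$. The other two follow from (4), Chebyshev's inequality and Proposition 3. Choosing first $\omega$ and then $E$ in Proposition 1, all three hold in (1) with probability at least $1-\varepsilon$.

For large $E$, the third condition gives $r=\sum_X\xi_jv_j$ with $\xi_j\in[1/3,1]$. Setting all other $\xi_j$ and the slacks to zero gives a feasible solution of (1), with loss at most $2E^2$.

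If no integer variable is basic, then $z_{LP}=z_{IP}$. Otherwise take the cut (2), with $\tilde x=\xi$, from the tableau row of a basic integer variable. All basic variables have cut coefficient zero. Every other variable has cut coefficient at most $\sqrt mE^2$ and loss coefficient at least $1/E$. The gain is therefore at least $1/(\sqrt mE^3)$, and we may take $\delta_0=1/(2\sqrt mE^5)$. ■

## 6 Final remarks

On problem (1) with $p=o(n)$, the 95% observed in [13] cannot be replaced by any positive constant. Exact MIR separation and unrestricted aggregation do not restore one: the entire split closure gains a vanishing fraction of what the knapsack cuts of one row gain. Within the MIR class, however, aggregation is valuable. To first order, combining $k$ rows multiplies the gain by $k$, while replacing formulation rows by tableau rows changes nothing. The best single cut gives $1/\kappa\approx38\%$ of the gain of its closure.

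The bound of Theorem 11 decays slowly. For $k=1$, its leading term exceeds $0.95$ until $n/(p+1)$ is about 9000. We have not bounded the lower-order terms, so this figure is only indicative, and we do not propose (1) as a model of MIPLIB.

The constants in Theorem 9 are exact, whereas Theorem 11 is proved only as an upper bound. Its order is correct for $m=1$ and $p=0$, by Lueker's bound $\mathbb E(z_{LP}-z_{IP})=O(\ln^2n/n)$ [15]. All our results concern first closures and a fixed number of rows.

## References

[1] K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Mathematical Programming*, 102:457–493, 2005.

[2] E. Balas and A. Saxena. Optimizing over the split closure. *Mathematical Programming*, 113:219–240, 2008.

[3] A. Basu, G. Cornuéjols, and M. Molinaro. A probabilistic analysis of the strength of the split and triangle closures. In *IPCO*, pages 27–38, 2011.

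[4] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming*, 171:331–359, 2018.

[5] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[6] G. Cornuéjols and Y. Li. Elementary closures for integer programs. *Operations Research Letters*, 28:1–8, 2001.

[7] G. Cornuéjols, Y. Li, and D. Vandenbussche. K-cuts: a variation of Gomory mixed integer cuts from the LP tableau. *INFORMS Journal on Computing*, 15:385–396, 2003.

[8] S. Dash and O. Günlük. On the strength of Gomory mixed-integer cuts as group cuts. *Mathematical Programming*, 115:387–407, 2008.

[9] S. Dash, O. Günlük, and A. Lodi. MIR closures of polyhedral sets. *Mathematical Programming*, 121:33–60, 2010.

[10] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

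[11] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14:162–176, 1989.

[12] M. Fischetti and A. Lodi. Optimizing over the first Chvátal closure. *Mathematical Programming*, 110:3–20, 2007.

[13] R. Fukasawa and M. Goycoolea. On the exact separation of mixed integer knapsack cuts. *Mathematical Programming*, 128:19–41, 2011. Figures are quoted from the preprint of August 2007.

[14] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *STOC*, pages 359–368, 1984.

[15] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability – Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.

[16] H. Marchand and L. A. Wolsey. Aggregation and mixed integer rounding to solve MIPs. *Operations Research*, 49:363–371, 2001.

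[17] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.

[18] S. van de Geer and L. Stougie. On rates of convergence and asymptotic normality in the multiknapsack problem. *Mathematical Programming*, 51:349–358, 1991.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
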